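# Convex Mathematical Programs with Sharp Gaps for Scheduling Non-Identical Pumps in a Class of Branched Water Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the pump scheduling model of Bonvin et al. (2017), where one station of parallel fixed-speed pumps supplies valve-equipped tanks through a tree of pipes. Head curves are quadratic, power curves are affine and prices are nonnegative. Their convex relaxation is exact for identical pumps. For other stations, its error can approach the spread of the power slopes times the price-weighted pumped volume, and its solutions may have no physical counterpart. We strengthen it by conic constraints on pairs of pumps, with no new integer variable, and obtain three results. (1) Every relaxed solution can be made physically feasible, and the factor 1 in the error bound drops to $\kappa\approx0.1272$. (2) The error vanishes if, among pumps that can run together over a range of heads, a higher shut-off head never comes with a smaller power slope. (3) For every fixed station, additional linear constraints bring the cost ratio arbitrarily close to an explicit number $\gamma$, while approximating the least cost of a given on/off plan within any smaller ratio is NP-hard when the network and the horizon are part of the input. Hence, unless P = NP, neither $\kappa$ nor the exactness condition can be improved by a relaxation that preserves the plan and is solvable in polynomial time once the plan is fixed.

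**Keywords:** pump scheduling, branched water networks, convex relaxation, second-order cone programming, hardness of approximation

## 1. Introduction

Water utilities use elevated tanks to move pumping to the hours when electricity is cheap. Computing the best schedule involves on/off decisions and non-convex hydraulic equations. When the equations can be replaced by convex constraints at little or no loss, the problem can be handed to a standard mixed-integer solver.

Bonvin, Demassey, Le Pape, Maïzi, Mazauric and Samperio [1] achieved this for networks with (1) a tree layout, (2) a single station of parallel pumps at the root, and (3) a control valve in front of each tank. They relax the head equations to inequalities and afterwards redistribute the flow among the active pumps. For identical pumps, this conversion is free [1, Proposition 1]. In general, the proof of [1, Proposition 2] bounds its cost by the redistributed flow, weighted by the price and by the spread $P^+-P^-$ of the slopes of the power curves. The resulting a priori guarantee is
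$$z-z'\le (P^+-P^-)\sum_t C_tQ_t ,$$
where $z'$ and $z$ are the costs before and after conversion, $C_t$ is the price and $Q_t$ the station flow in period $t$. We show in Section 4.1 that the factor 1 in this bound is tight for that relaxation, and that the flow limits of the pumps can make the conversion impossible.

This paper determines how far the result can be improved within the same model. Our approach is to convexify the relation between the flows of two pumps that discharge at the same head. We prove the following.

* Every solution of the strengthened program converts into a feasible schedule, flow limits included, with
$$z-z'\le \kappa\,\delta\sum_t C_tQ_t,\qquad \kappa\approx 0.1272$$
(Proposition 1). Here $\delta\le P^+-P^-$ counts only the pairs of pumps that share a range of heads and in which the pump with the lower shut-off head has the larger slope. The program is exact when $\delta=0$, however large the spread of the slopes. If each minimum flow is at least half the corresponding maximum flow, $\kappa$ can be replaced by $0.015$.
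* Let $\gamma$ be the largest ratio between the power curve of a combination of pumps and its convex envelope. A second convex program, with the same binary variables and no enumeration of the combinations, guarantees a cost ratio arbitrarily close to $\gamma$ (Proposition 2).
* For every fixed station, approximating the least cost of a given on/off plan within a ratio below $\gamma$ is NP-hard, the network and the horizon being part of the input (Proposition 4). Unless P = NP, the condition $\delta=0$ is therefore necessary, and $\kappa$ is optimal, among all plan-preserving relaxations that are tractable for a fixed plan (Corollary 1).

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the convex programs and their guarantees, Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. Literature review

Gleixner et al. [2] observed that a head loss equation can be relaxed when a valve dissipates the excess pressure. Bonvin et al. [1] extended this idea to whole trees and to pumps. Our Lemma 1 is their conversion procedure.

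Later exactness results cover other topologies, with different pump models. Fooladivanda and Taylor [3], and Fooladivanda et al. [4], give conic relaxations for variable-speed pumps that are exact under conditions on the layout and the valves. Singh and Kekatos [5] analyze a penalized relaxation in which a fixed-speed pump adds a constant head, so that the division of the flow between unequal head curves does not arise. For general networks, Bonvin, Demassey and Lodi [6] combine a polyhedral relaxation with feasibility checks inside a branch-and-bound. Tasseff et al. [7] tighten such relaxations by cuts, bound tightening and additional binary variables. To our knowledge, none of these works improves the a priori guarantee of [1] for non-identical parallel pumps.

Several of our tools are standard. Secant inequalities are applied to individual head curves in [7], whereas we apply them to pairs of flows. The distance to the convex envelope is the usual measure of non-convexity in separable problems [8], and geometric grids are a usual way of approximating them [9]. Production planning with concave costs has long been known to be NP-hard [10], but this gives no threshold for a prescribed station. Our reduction starts from Label Cover [11, 12] and uses biased random subsets of labels, as in [13]. It is close in spirit to the tight lower bounds for coverage problems [14, 15]. Its specific ingredient is the simulation of a system of linear inequalities by a branched network fed by an arbitrary fixed station.

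## 3. MINLP for non-identical pumps

### 3.1. Notation and variables

We keep the notation of [1]. The pumps $k\in K$ link a reservoir at head $0$ to the station node $s$, which is the root of an arborescence $(J,L)$. The leaves are the tanks $J_T$ and the other nodes besides $s$ are the junctions $J_J$. The arcs entering the tanks are the valves $L_V$ and the remaining arcs are the pipes $L_P$.

In period $t\in\{1,\dots,T\}$, the variables are the status $x_{kt}\in\{0,1\}$ of each pump, the flow $q_{lt}\ge0$ through each arc or pump, and the head $h_{jt}\ge0$ at each node. We call $x$ the *plan* and write $Q_t=\sum_{k\in K}q_{kt}$. Tank $j$ has cross-section $S_j>0$ and demands $D_{jt}\ge 0$. The prices satisfy $C_t\ge0$. All data are rational.

### 3.2. Potential-flow coupling

*Pipes.* The head loss is $\Phi_{ij}(q)=A_{ij}q+B_{ij}q^2$ with $A_{ij},B_{ij}\ge0$.

*Pumps.* An active pump $k$ carries a flow $q\in[Q_k^{\min},Q_k^{\max}]$, delivers the head $\Psi_k(q)=A_k-B_kq^2$ and consumes the power $P_k^0+P_kq$. The number $A_k$ is its *shut-off head*. We assume throughout that
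$$B_k>0,\quad P_k>0,\quad P_k^0\ge0,\quad Q_k^{\min}>0,\quad \Psi_k(Q_k^{\max})\ge0 .$$
The pump data form the *station*. Let $P^-$ and $P^+$ be the smallest and largest slopes $P_k$. Pump $k$ can work at the heads $h\in I_k=[\Psi_k(Q_k^{\max}),\Psi_k(Q_k^{\min})]$, where its flow is $\theta_k(h)=\sqrt{(A_k-h)/B_k}$.

*Combinations.* A *combination* is a nonempty set $X\subseteq K$ such that $I_X=\bigcap_{k\in X}I_k$ is nonempty. The total flow $\Theta_X=\sum_{k\in X}\theta_k$ is a continuous decreasing bijection from $I_X$ onto an interval $[\underline Q_X,\overline Q_X]$. Let $H_X$ be its inverse. The power needed by $X$ to deliver a flow $Q$ is
$$G_X(Q)=\sum_{k\in X}\big(P_k^0+P_k\,\theta_k(H_X(Q))\big).$$
The individual flows increase with $Q$ and sum to $Q$. Thus $G_X$ is increasing and $P^+$-Lipschitz, and $G_X(Q)\ge P^-Q>0$.

Two parameters of the station govern our results. The first is
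$$\delta=\max\Big(\{0\}\cup\{P_l-P_k:\ A_k>A_l,\ I_k\cap I_l\text{ has positive length}\}\Big).$$
The second is
$$\gamma=\sup\frac{G_X\big((1-\lambda)Q^-+\lambda Q^+\big)}{(1-\lambda)G_X(Q^-)+\lambda G_X(Q^+)}\ \ge 1,$$
where the supremum is over all combinations $X$, flows $Q^-\le Q^+$ in $[\underline Q_X,\overline Q_X]$ and $\lambda\in[0,1]$. On a compact interval, each value of the convex envelope of a continuous function is attained by mixing two points. Hence $\gamma$ is the largest ratio between a function $G_X$ and its convex envelope.

### 3.3. Mathematical model

The problem $(\mathcal P)$ of [1] reads
$$
\begin{aligned}
\min\ &\sum_t\sum_{k\in K}C_t\,(P_k^0x_{kt}+P_kq_{kt})&&&&(1)\\
\text{s.t. }&\sum_{ij\in L\cup K}q_{ijt}=\sum_{ji\in L}q_{jit}&&\forall t,\ j\in\{s\}\cup J_J&&(2)\\
&\sum_{ij\in L}q_{ijt}=S_j(h_{jt}-h_{j(t-1)})+D_{jt}&&\forall t,\ j\in J_T&&(3)\\
&h_{j0}=H_j^0&&\forall j\in J_T&&(4)\\
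&H_j^{\min}\le h_{jt}\le H_j^{\max}&&\forall t,\ j\in J_T&&(5)\\
&h_{it}\ge h_{jt}&&\forall t,\ ij\in L_V&&(6)\\
&Q_k^{\min}x_{kt}\le q_{kt}\le Q_k^{\max}x_{kt}&&\forall t,\ k\in K&&(7)\\
&(h_{st}-\Psi_k(q_{kt}))\,x_{kt}=0&&\forall t,\ k\in K&&(8)\\
&h_{it}-h_{jt}=\Phi_{ij}(q_{ijt})&&\forall t,\ ij\in L_P.&&(9)
\end{aligned}
$$
The relaxation $(\mathcal P')$ of [1] replaces "$=$" by "$\le$" in (8) and by "$\ge$" in (9). We call these constraints (8') and (9'). With (8') in big-M form, $(\mathcal P')$ is a convex mixed-integer program.

Let $z(x)$ be the optimal value of $(\mathcal P)$ with the plan fixed to $x$. We say that a program is a *relaxation with ratio $c$* if two conditions hold:

* each solution of $(\mathcal P)$ yields a solution of the program with the same plan and no larger cost;
* each solution of the program, of cost $z'$, yields a solution of $(\mathcal P)$ with the same plan and cost at most $cz'$.

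It is *exact* if it has ratio 1. As in [1], the conversion applies to all feasible solutions and keeps the plan.

## 4. Towards an exact convex model

### 4.1. Converting relaxed solutions

The conversion of [1] is valid whenever the station flow lies in the range of the active combination.

**Lemma 1.** *Let $(x,q',h')$ be feasible for $(\mathcal P')$, with station flows $Q_t$, and let $X_t=\{k:x_{kt}=1\}$. Assume that each nonempty $X_t$ is a combination with $Q_t\in[\underline Q_{X_t},\overline Q_{X_t}]$. Then $(\mathcal P)$ has a solution with the same plan, pipe and valve flows, and tank levels, of cost $\sum_{t:X_t\neq\emptyset}C_tG_{X_t}(Q_t)$.*

*Proof:* If $X_t$ is empty, set $h_{st}=h'_{st}$. Otherwise set $h_{st}=H_{X_t}(Q_t)$ and $q_{kt}=\theta_k(h_{st})$ for $k\in X_t$. Then (7) and (8) hold and the station flow is unchanged. Some active pump therefore has $q_{kt}\le q'_{kt}$, which gives $h_{st}=\Psi_k(q_{kt})\ge\Psi_k(q'_{kt})\ge h'_{st}$.

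Keep all other flows and the tank levels, and define the junction heads from the root by (9). By (9') and induction along the tree, $h_{jt}\ge h'_{jt}$ at every junction. Thus (6) and $h\ge0$ still hold, and (2)–(5) are unaffected. ■

The following example shows what $(\mathcal P')$ misses. Let $0<\epsilon<1/2$. Take two pumps with flow range $[\epsilon,1-\epsilon]$ and
$$A_1=A_2=B_1=\epsilon^{-2},\quad B_2=(1-\epsilon)^{-2},\quad P_1^0=P_2^0=0,\quad P_1\le P_2 .$$
They supply an empty tank at level 0 through a lossless pipe, during one period of price 1. Their only joint operating point is $(q_1,q_2)=(\epsilon,1-\epsilon)$.

With demand 1, both pumps are needed and $(\mathcal P')$ accepts the flows $(1-\epsilon,\epsilon)$. Its gap is thus at least $(1-2\epsilon)(P^+-P^-)$, although $\delta=0$. With demand $2-2\epsilon$, $(\mathcal P')$ is feasible and $(\mathcal P)$ is not. Proposition 2 of [1] must therefore be read as assuming that the redistributed flows satisfy (7).

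### 4.2. Convex coupling constraints for pairs of pumps

Number the pumps so that $A_1\ge A_2\ge\cdots$, and write $u_{kt}=\sqrt{B_k}\,q_{kt}$. Consider a pair $k<l$. If $I_k\cap I_l=\emptyset$, we impose
$$x_{kt}+x_{lt}\le1\qquad\forall t.\tag{10}$$
Otherwise write $I_k\cap I_l=[h^-,h^+]$ and, omitting the indices $k,l$, put
$$\Delta=A_k-A_l,\quad a=\sqrt{A_l-h^+},\quad b=\sqrt{A_l-h^-},\quad f(u)=\sqrt{\Delta+u^2}.$$
Let $\Lambda$ be the affine function that agrees with $f$ at $a$ and $b$, taken constant if $a=b$. We impose
$$x_{kt}=x_{lt}=1\ \Longrightarrow\ a\le u_{lt}\le b\ \text{ and }\ f(u_{lt})\le u_{kt}\le\Lambda(u_{lt})\qquad\forall t.\tag{11}$$
The flows are bounded, so (11) has a big-M form consisting of one second-order cone inequality and three linear inequalities. Let $(\mathcal R)$ be $(\mathcal P')$ together with (10) and (11). It has the same variables as $(\mathcal P)$ and $O(|K|^2T)$ additional constraints.

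Every solution of $(\mathcal P)$ is feasible for $(\mathcal R)$. Indeed, if $k$ and $l$ are both active, then $h_{st}\in I_k\cap I_l$ and $u_{lt}=\sqrt{A_l-h_{st}}\in[a,b]$. Moreover $u_{kt}=f(u_{lt})\le\Lambda(u_{lt})$, since $f$ is convex.

Two constants enter the analysis. The first is
$$\kappa=\max_{0<\rho<1}\varphi(\rho),\qquad \varphi(\rho)=\Big(\frac1{1-\rho}+\frac1{\sqrt{1+\rho^2}-1}\Big)^{-1}.$$
The substitution $1+\xi=\rho+\sqrt{1+\rho^2}$ gives $\varphi=\xi^2(2-\xi^2)/(4+4\xi)$ with $0<\xi<\sqrt2$. The maximum is reached at the positive root $\xi\approx0.92904$ of $3\xi^3+4\xi^2-2\xi-4$, and $\kappa\approx0.12717$. The second constant depends on the flow ranges:
$$\nu=\frac12\Big(\frac{1-\sqrt\tau}{1+\sqrt\tau}\Big)^2,\qquad \tau=\min_{k\in K}\frac{Q_k^{\min}}{Q_k^{\max}} .$$

**Lemma 2.** *For $u\in[a,b]$, we have $\Lambda(u)\le\sqrt\Delta+u$ and $\Lambda(u)\le(1+\nu)f(u)$.*

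*Proof:* The first inequality compares two affine functions and holds at $a$ and at $b$.

The second is trivial if $\Delta=0$ or $a=b$. Otherwise let $2\alpha\in(0,\pi/2)$ be the angle between the vectors $(\sqrt\Delta,a)$ and $(\sqrt\Delta,b)$, and let $\zeta=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Then
$$\tan2\alpha=\frac{\sqrt\Delta\,(b-a)}{\Delta+ab}\le\frac{b-a}{2\sqrt{ab}}=\frac{2\zeta}{1-\zeta^2},$$
so $\tan\alpha\le\zeta$. Since $a/b\ge Q_l^{\min}/Q_l^{\max}\ge\tau$, we have $\zeta^2\le2\nu$.

The vector $(\sqrt\Delta,u)$ has norm $f(u)$ and is a convex combination of the two vectors, whose norms are $f(a)$ and $f(b)$. Its projection on their bisector therefore has length $\Lambda(u)\cos\alpha$. Hence $\Lambda(u)\le f(u)/\cos\alpha\le\sqrt{1+2\nu}\,f(u)\le(1+\nu)f(u)$. ■

The next lemma shows that constraints on pairs control any number of active pumps.

**Lemma 3.** *Consider one period, a nonempty set $X$ of active pumps and flows $q'_k$ satisfying (7), (10) and (11). Let $Q=\sum_{k\in X}q'_k$. Then $X$ is a combination, $Q\in[\underline Q_X,\overline Q_X]$, and*
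$$G_X(Q)\le\sum_{k\in X}(P_k^0+P_kq'_k)+\min\{\kappa,\nu\}\,\delta\,Q .$$

*Proof:* Write $u'_k=\sqrt{B_k}q'_k$ and $g_k=\Psi_k(q'_k)=A_k-(u'_k)^2$. By (7), $g_k\in I_k$.

*Feasibility.* Let $k<l$ belong to $X$. By (10), $I_k\cap I_l\ne\emptyset$. By (11), $u'_l\in[a,b]$ and $u'_k\in[f(a),f(b)]$. Since $A_k-f(u)^2=A_l-u^2$, both $g_k$ and $g_l$ lie in $I_k\cap I_l$. This holds for all pairs, so every $g_k$ lies in $I_X$. As $q'_k=\theta_k(g_k)$, we get
$$\Theta_X(\max_k g_k)\le Q\le\Theta_X(\min_k g_k),$$
which proves the first two claims.

*Direction of the redistribution.* For $k<l$, the inequality $u'_k\ge f(u'_l)$ says that $g_k\le g_l$. If $A_k=A_l$, then $f=\Lambda$ on $[a,b]$ and $g_k=g_l$. Consequently, for any $k,l\in X$,
$$g_k<g_l\ \Longrightarrow\ A_k>A_l\ \text{ and }\ I_k\cap I_l\text{ has positive length}.\tag{12}$$
Let $h=H_X(Q)$, $q_k=\theta_k(h)$ and $u_k=\sqrt{B_k}q_k$. Define
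$$X^+=\{k\in X:q'_k>q_k\},\qquad X^-=\{l\in X:q'_l<q_l\}.$$
The redistributed flow is $E=\sum_{X^+}(q'_k-q_k)=\sum_{X^-}(q_l-q'_l)$. We may assume $E>0$. For $k\in X^+$ and $l\in X^-$ we have $g_k<h<g_l$, so $P_l-P_k\le\delta$ by (12). Therefore
$$\sum_{k\in X}P_k(q_k-q'_k)\le\Big(\max_{X^-}P_l-\min_{X^+}P_k\Big)E\le\delta E .$$

*Size of the redistribution.* It remains to prove $E\le\min\{\kappa,\nu\}Q$. Choose $l\in X^-$ that minimizes $q'_l/q_l$, and call this ratio $\rho\in(0,1)$. Then
$$E\le(1-\rho)\sum_{j\in X^-}q_j .$$
Let $k\in X^+$. By (12), $k<l$, and with the notation of this pair $u_k=f(u_l)$. Constraint (11), Lemma 2 and the Cauchy–Schwarz inequality give
$$u'_k\le\sqrt\Delta+\rho u_l\le\sqrt{1+\rho^2}\,\sqrt{\Delta+u_l^2}=\sqrt{1+\rho^2}\;u_k .$$
Hence $E\le(\sqrt{1+\rho^2}-1)\sum_{X^+}q_k$. The two estimates together yield
$$Q\ge\frac E{1-\rho}+\frac E{\sqrt{1+\rho^2}-1}=\frac E{\varphi(\rho)}\ge\frac E\kappa .$$
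Lemma 2 also gives $u'_k\le(1+\nu)f(u'_l)\le(1+\nu)u_k$ for every $k\in X^+$, so $E\le\nu Q$. ■

**Proposition 1.** *For every solution of $(\mathcal R)$, of cost $z'$, there is a solution of $(\mathcal P)$ with the same plan, pipe and valve flows, and tank levels, whose cost $z$ satisfies*
$$z-z'\le\min\{\kappa,\nu\}\;\delta\sum_tC_tQ_t .$$
*In particular, $(\mathcal R)$ has ratio $1+\min\{\kappa,\nu\}\,\delta/P^-$, and it is exact if $\delta=0$.*

*Proof:* Apply Lemma 3 in each period with an active pump, then Lemma 1. The ratio follows from $z'\ge P^-\sum_tC_tQ_t$. ■

For example, if $P^+\le1.2P^-$, the conversion costs less than 2.6%, and less than 0.3% if in addition $\tau\ge1/2$. The conversion changes only the pump flows and the heads at $s$ and at the junctions. Proposition 1 therefore remains true when switching limits or final tank levels are added to both programs.

### 4.3. Reaching the convex envelope

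Continuous variables suffice to approach the ratio $\gamma$ for every station. Given $0<\epsilon\le1$, let $\mathcal H$ be the finite set of heads
$$\Psi_k\big(\min\{(1+\epsilon)^iQ_k^{\min},\,Q_k^{\max}\}\big),\qquad k\in K,\ i=0,1,2,\dots$$
It has $O(|K|(1+\epsilon^{-1}\log(1/\tau)))$ elements. Introduce variables $\lambda_{ht}\ge0$ for $h\in\mathcal H$, and abbreviate $\tilde q_{kt}=\sum_{h\in\mathcal H\cap I_k}\theta_k(h)\lambda_{ht}$. Let $(\mathcal R_\epsilon)$ be $(\mathcal R)$ together with the following linear constraints, for all $t$ and $k$:
$$\sum_{h\in\mathcal H}\lambda_{ht}=1,\qquad\sum_{h\in\mathcal H\cap I_k}\lambda_{ht}\ge x_{kt},\qquad \tilde q_{kt}-Q_k^{\max}(1-x_{kt})\le q_{kt}\le(1+\epsilon)\tilde q_{kt}.\tag{13}$$

**Proposition 2.** *The program $(\mathcal R_\epsilon)$ is a relaxation with ratio $(1+\epsilon P^+/P^-)\gamma$.*

*Proof:* Take a solution of $(\mathcal P)$. In a period with no active pump, any probability vector $\lambda$ satisfies (13). In any other period, each active pump $k$ has a grid point $h^k\in I_k$ with $\theta_k(h^k)\le q_{kt}\le(1+\epsilon)\theta_k(h^k)$. Put weight 1 on the least $h\in\mathcal H$ with $h\ge h_{st}$. Then $h_{st}\le h\le h^k$, so $h\in I_k$ and $\theta_k(h^k)\le\theta_k(h)\le q_{kt}$. This gives (13) for the active pumps. For the inactive ones it follows from $0\le\tilde q_{kt}\le Q_k^{\max}$.

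Conversely, a solution of $(\mathcal R_\epsilon)$ can be converted by Lemmas 3 and 1. Consider a period with active combination $X$. By (13), the weights are supported on $I_X$, and $\tilde Q=\sum_h\lambda_{ht}\Theta_X(h)$ satisfies $\tilde Q\le Q_t\le(1+\epsilon)\tilde Q$. Hence
$$G_X(Q_t)\le G_X(\tilde Q)+\epsilon P^+\tilde Q\le(1+\epsilon P^+/P^-)\,G_X(\tilde Q).$$
Since $G_X$ is at most $\gamma$ times its convex envelope,
$$G_X(\tilde Q)\le\gamma\sum_h\lambda_{ht}G_X(\Theta_X(h))=\gamma\sum_{k\in X}(P_k^0+P_k\tilde q_{kt})\le\gamma\sum_{k\in X}(P_k^0+P_kq_{kt}).$$
Multiplying by $C_t$ and summing over $t$ completes the proof. ■

The two parameters of a station are related as follows.

**Proposition 3.** *(i) Every station satisfies $\gamma\le1+\min\{\kappa,\nu\}\delta/P^-$.*

*(ii) We have $\gamma=1$ if and only if $\delta=0$.*

*(iii) For each $0\le c<\kappa$, some two-pump station has $\delta=P^+-P^->0$ and $\gamma>1+c\,\delta/P^-$.*

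*Proof:* (i) A convex combination of two physical flow vectors of $X$ satisfies (7), (10) and (11). If its total flow is $Q$, its power is at least $P^-Q$. The claim follows from Lemma 3.

(ii) If $\delta=0$, apply (i). If $\delta>0$, take a pair $X=\{k,l\}$ attaining $\delta$, so that $\Delta>0$ and $a<b$. Its physical flows are $q_k=f(u)/\sqrt{B_k}$ and $q_l=u/\sqrt{B_l}$ for $u\in[a,b]$. The total flow increases with $u$, and
$$G_X'=P_k+\frac{P_l-P_k}{1+\sqrt{B_l/B_k}\,f'(u)} .$$
Since $f'$ is strictly increasing, $G_X$ is strictly concave, and $\gamma>1$.

(iii) Choose $\rho\in(0,1)$ with $\varphi(\rho)>c$ such that $\rho$ and $\beta=\sqrt{1+\rho^2}$ are rational; any rational $\xi$ close enough to the maximizer will do. Choose a rational $\delta>0$ with $\varphi(\rho)/(1+\delta)>c$. Put $w_1=1/(\beta^2-\beta)$ and $w_2=1/(\rho-\rho^2)$. For an integer $\ell>\rho^{-2}$, define two pumps by
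$$A_2=(\ell+1)^2,\quad A_1=A_2+1,\quad B_k=w_k^{-2},\quad P_k^0=0,\quad P_1=1,\quad P_2=1+\delta,$$
with flow ranges $[w_1,(\ell+1)w_1]$ and $[w_2/\ell,\ell w_2]$. Their joint physical flows are
$$q(u)=\big(w_1\sqrt{1+u^2},\,w_2u\big),\qquad 1/\ell\le u\le\ell .$$
Thus $G_{\{1,2\}}$ is the restriction of a continuous function $G$ that does not depend on $\ell$.

The segment from $q(1/\ell)$ to $q(\ell)$ contains the point $(w_1\Lambda(\rho^2),w_2\rho^2)$. As $\ell\to\infty$, $\Lambda(u)\to1+u$, so this point tends to
$$(w_1\beta^2,\,w_2\rho^2)=q(\rho)+(1,-1).$$
The limit has the same total flow as $q(\rho)$, namely $Q=w_1\beta+w_2\rho=1/\varphi(\rho)$. Its power is $G(Q)-\delta\le(1+\delta)Q$. Therefore
$$\liminf_{\ell\to\infty}\gamma\ge\frac{G(Q)}{G(Q)-\delta}\ge1+\frac{\delta\,\varphi(\rho)}{1+\delta}>1+c\,\delta ,$$
and any sufficiently large $\ell$ gives the required station. ■

## 5. Limits of tractable models

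A relaxation could try to beat $\gamma$ by using the demands and the network, for instance through bound tightening or cuts that link several periods. This section shows that, in the worst case, no polynomial-time method does so for any station, unless P = NP.

### 5.1. Encoding linear inequalities in a network

Fix a station and a combination $X$ with $\underline Q_X<\overline Q_X$, and drop the index $X$. Fix rationals $\underline Q<Q^-<Q^+<\overline Q$, and put $d=Q^+-Q^-$. Let $x^X$ be the plan that runs exactly the pumps of $X$ in every period. For a vector $y$ and an index set $R$, write $y(R)=\sum_{i\in R}y_i$.

**Lemma 4.** *Let $1\le N\le n$ be integers, let $R_1,\dots,R_m\subseteq\{1,\dots,n\}$ with $m\geq 1$, and let $1/\eta$ be a positive integer. In time polynomial in $n$, $m$ and $1/\eta$, one can construct a network fed by the station, its demands, and distinct periods $t_1,\dots,t_m$, with the following properties under the plan $x^X$.*

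*(a) If $y\in[0,1]^n$ satisfies $\sum_iy_i=N$ and $y(R_p)\le1$ for all $p$, then $(\mathcal P)$ has a solution with $Q_{t_p}=Q^-+d\,y(R_p)$ for all $p$.*

*(b) For every solution of $(\mathcal P)$, there is $y\in[0,1]^n$ with $\sum_iy_i\ge N-\eta$ and, for all $p$,*
$$y(R_p)\le1+\eta,\qquad Q_{t_p}\ge Q^-+d\,(y(R_p)-\eta).$$

*Proof:* The value $y_i$ will be stored as the level of a tank without demand. This level limits the flow in branch $i$ in all later periods, which forces a proportional volume to be delivered late.

*Parameters.* Let $\bar h=H(\underline Q)=\max I_X$, which is rational. Note that $H(Q^+)>H(\overline Q)\ge0$. Fix rationals $0<e\le H(Q^+)/2$ and $0<w_0\le\underline Q$, independent of the input. Put
$$w=w_0/n,\qquad\Phi(q)=(\bar h-e)\,q^2/w^2 .$$
Choose a positive integer $M=O(n^2/\eta)$ such that $\mu=d/M$ satisfies
$$\mu\le\min\Big\{\frac{\eta w}{2n},\ \frac{ew}{2\bar h},\ \overline Q-Q^+\Big\},$$
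and set $\sigma=\Phi(w)-\Phi(w-\mu)>0$. Then
$$\sigma+\Phi(\mu)=2(\bar h-e)\mu/w\le e.\tag{14}$$
Choose rationals $v_0$ and $h^*$ with
$$\underline Q\le v_0+\mu N\le\underline Q+\mu\eta/4,\qquad H(Q^++\mu\eta/4)\le h^*\le H(Q^+).\tag{15}$$
Both are positive, because $\mu N<\underline Q$ and $Q^++\mu\eta/4<\overline Q$. The function $\Theta$ is a fixed sum of square roots, and it is Lipschitz on $I_X$ because the minimum flows are positive. Both intervals in (15) thus have length $\Omega(\mu\eta)$, and $v_0$ and $h^*$ can be computed in polynomial time.

*Network.* There are junctions $0,1,\dots,n$, each joined to $s$ by a pipe. The pipe to junction 0 is lossless and the others have loss $\Phi$. The horizon has $T=1+m(2M+1)$ periods. Period 1 is followed by $m$ blocks. Block $p$ consists of an interval $F_p$ of $M$ periods, then an interval $F'_p$ of $M$ periods, then the period $t_p$.

We specify a tank by its capacity and its range of levels, which determine its cross-section. The range is $[0,e]$ unless stated otherwise. We install:

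* at each junction $i\ge1$, a *memory tank* of capacity $\mu$ and range $[e,e+\sigma]$, initially empty and without demand;
* at junction 0, a *ballast tank* of capacity $v_0$, initially empty and without demand;
* at junction 0, a *high tank* of capacity 1 and range $[0,h^*]$, initially full and without demand;
* at junction 0, a *spare tank* of capacity $TQ^+$, initially full, whose only demand is $TQ^+$ in period 2.

An *order* of volume $v$ on an interval $[t',t'']$, with $2\le t'<t''$, is a further tank of capacity $v$. It is initially full and has demand $v$ in period $t'$ and again in period $t''$. By (3)–(5), it receives nothing before $t'$ and at least $v$ during $[t',t'']$. Conversely, any delivery of exactly $v$ during $[t',t'']$, and of nothing at other times, satisfies (3)–(5). For each $p$ we install:

* at each junction $i\in R_p$, an order of volume $Mw$ on $F_p\cup F'_p$;
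* at junction 0, a *main order* of volume $MQ^++Q^-$ on $F'_p\cup\{t_p\}$.

*Proof of (a).* Make the following deliveries.

| Period | Deliveries | Station flow |
|---|---|---|
| $1$ | $\mu y_i$ to each memory tank $i$, and $v_0$ to the ballast tank | $v_0+\mu N$ |
| each $t\in F_p$ | $w-\mu y_i$ to the order of block $p$ at each $i\in R_p$, and the rest to the spare tank | $\underline Q$ |
| each $t\in F'_p$ | $\mu y_i$ to the order of block $p$ at each $i\in R_p$, and the rest to the main order | $Q^+$ |
| $t_p$ | everything to the main order | $Q^-+d\,y(R_p)$ |

The remainders are nonnegative, since $nw\le\underline Q$ and $\mu\le w$. The spare tank does not overflow. Each order at a junction $i\ge1$ receives $Mw$. The main order receives
$$M\big(Q^+-\mu y(R_p)\big)+Q^-+d\,y(R_p)=MQ^++Q^- .$$
All station flows lie in $[\underline Q,Q^+]$; for period 1 this follows from (15) and $\mu\le d$. Set $h_{st}=H(Q_t)$ and $q_{kt}=\theta_k(h_{st})$ for $k\in X$, and define the junction heads by (9). It remains to check (6), which also gives $h\ge 0$.

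The head at $s$ and at junction 0 is at least $H(Q^+)\ge\max\{2e,h^*\}$, which suffices for the tanks at junction 0. At junction $i\ge1$, the highest tank level is $e+\sigma y_i$. If $t\in F_p$ and $i\in R_p$, the station head is $\bar h$, and the convexity of $\Phi$ gives
$$h_{it}=\bar h-\Phi(w-\mu y_i)\ge\bar h-\Phi(w)+\sigma y_i=e+\sigma y_i .$$
In all other cases the pipe to $i$ carries at most $\mu$, so $h_{it}\ge2e-\Phi(\mu)\ge e+\sigma$ by (14).

*Proof of (b).* Let $\mu y_i$ be the content of memory tank $i$ at the end of period 1. In that period, only the memory and ballast tanks can receive water. Hence $\underline Q\le Q_1\le v_0+\mu\sum_iy_i$, and (15) gives $\sum_iy_i\ge N-\eta/4$.

The high tank stays at level $h^*$. By (6), $H(Q_t)\ge h^*$, so
$$Q_t\le Q^++\mu\eta/4\qquad\forall t.\tag{16}$$
The level of a memory tank never decreases. By (6) and (9), the flow $q$ to junction $i\ge1$ satisfies, in every period,
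$$\Phi(q)\le\bar h-e-\sigma y_i=\Phi(w)-\sigma y_i .$$
Now $\Phi(q)\ge\Phi(w)+\Phi'(w)(q-w)$ and $\sigma/\Phi'(w)=\mu-\mu^2/(2w)$. Therefore
$$q\le w-\mu y_i+\frac{\mu^2}{2w}\le w-\mu y_i+\frac{\mu\eta}{4n}.$$
Summing this bound over $F_p$ shows that the order of block $p$ at $i\in R_p$ receives at least $d\,(y_i-\eta/(4n))$ during $F'_p$. Compare these deliveries and the main order with the total volume pumped during $F'_p\cup\{t_p\}$. By (16),
$$MQ^++\frac{d\eta}4+Q_{t_p}\ \ge\ MQ^++Q^-+d\Big(y(R_p)-\frac\eta4\Big).$$
Thus $Q_{t_p}\ge Q^-+d\,(y(R_p)-\eta/2)$. Finally, (16) and $\mu\le d$ give $Q_{t_p}\le Q^-+d(1+\eta/4)$, so $y(R_p)\le1+3\eta/4$. ■

### 5.2. The approximation threshold of a station

An instance of *Label Cover* over a finite alphabet $\Sigma$ is a bipartite multigraph with edge set $\mathcal E$, with a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge from a left vertex $u$ to a right vertex $v$. A labeling of the vertices satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem [11] and the parallel repetition theorem [12].

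> For every $\epsilon>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\epsilon$ of the edges.

**Proposition 4.** *Fix any station and any number $c$ with $1\le c<\gamma$. There are constants $z_1>0$ and $z_2>c\,z_1$ for which the following problem is NP-hard. Given an instance of $(\mathcal P)$ with this station, and a feasible plan $x$, distinguish $z(x)\le z_1$ from $z(x)\ge z_2$.*

*Proof:* By the definition of $\gamma$ and continuity, there are a combination $X$ and rationals $\underline Q<Q^-<Q^+<\overline Q$ and $\lambda\in(0,1)$ such that, with $G=G_X$ and $d=Q^+-Q^-$,
$$G(Q^-+\lambda d)>c\,z_1,\qquad\text{where }z_1=(1-\lambda)G(Q^-)+\lambda G(Q^+).$$
Choose $\epsilon\in(0,1/2]$, the inverse of an integer, so small that
$$z_2=G(Q^-+\lambda d)-P^+d\,\big(2\epsilon+\sqrt{2\epsilon}\big)>c\,z_1 .$$

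*Construction.* Take a Label Cover instance for this $\epsilon$, with $N$ vertices. Index a vector $y$ by the $n=N|\Sigma|$ pairs formed by a vertex and a label. Apply Lemma 4 with $\eta=\epsilon/N$ to the following list of sets:

1. $\{v\}\times\Sigma$, for each vertex $v$ on either side;
2. $\{(u,a)\}\cup\{(v,b):b\ne\pi_{uv}(a)\}$, for each edge $uv$ and each $a\in\Sigma$;
3. $\{u\}\times\omega$, for each edge $uv$ and each $\omega\subseteq\Sigma$.

The period $t_p$ attached to a set of type 3 has price $\lambda^{|\omega|}(1-\lambda)^{|\Sigma|-|\omega|}/|\mathcal E|$. All other periods have price 0. Since $\Sigma$ is fixed, the construction takes polynomial time.

The prices form a probability distribution: draw an edge $uv$ uniformly, and put each label in $\omega$ independently with probability $\lambda$. Under the plan $x^X$, the cost of a solution is the expectation $\mathbb E\,G(Q_{t_p})$.

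Each listed set has at most $|\Sigma|$ elements. The constant vector $y=1/|\Sigma|$ thus satisfies the assumptions of Lemma 4(a), and the plan $x^X$ is always feasible.

*Satisfiable instances.* Let $y$ be the indicator vector of a labeling that satisfies all edges. Then $\sum y=N$ and $y(R)\le1$ for every listed set $R$. In the solution given by Lemma 4(a), the flow in a priced period is $Q^+$ if the label of $u$ belongs to $\omega$, and $Q^-$ otherwise. Its cost is $z_1$.

*Instances of value at most $\epsilon$.* Take any solution with plan $x^X$, and let $y$ be given by Lemma 4(b). Write $Y_v=\sum_ay_{va}$. The sets of type 1 give $Y_v\le1+\eta$ for all $v$, and therefore also
$$Y_v\ge N-\eta-(N-1)(1+\eta)=1-\epsilon .$$
So $|Y_v-1|\le\epsilon$. The sets of type 2 give $y_{ua}+Y_v-y_{v,\pi_{uv}(a)}\le1+\eta$, hence
$$y_{v,\pi_{uv}(a)}\ge y_{ua}-2\epsilon .$$

Give each left vertex $u$ a label that attains $y^*_u=\max_ay_{ua}$. Give each right vertex $v$ the label $b$ with probability $y_{vb}/Y_v$. Since $Y_v\le2$, the edge $uv$ is satisfied with probability at least $(y_u^*-2\epsilon)/2$. No labeling satisfies more than a fraction $\epsilon$ of the edges, so $\mathbb E\,y^*_u\le4\epsilon$ for a uniform edge.

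Let $Z=y(\{u\}\times\omega)$. Given the edge, $Z$ has mean $\lambda Y_u$ and variance
$$\lambda(1-\lambda)\sum_ay_{ua}^2\le\frac{y_u^*Y_u}4\le\frac{y_u^*}2 .$$
It follows that $\mathbb E|Z-\lambda|\le\sqrt{2\epsilon}+\epsilon$. Lemma 4(b) gives $Q_{t_p}\ge Q^-+d(Z-\epsilon)$. Since $G$ is increasing and $P^+$-Lipschitz,
$$\mathbb E\,G(Q_{t_p})\ge G(Q^-+\lambda d)-P^+d\,\big(\mathbb E|Z-\lambda|+\epsilon\big)\ge z_2 .\qquad■$$

### 5.3. Optimality of the guarantees

Call a relaxation *tractable* for a station if its optimal value $z'(x)$, with the plan fixed to any $x$ feasible for $(\mathcal P)$, can be approximated to any fixed relative accuracy in time polynomial in the size of the instance. The relaxation may depend on the network, the demands and the prices in any way, and it need not be convex.

**Corollary 1.** *Assume P $\ne$ NP.*

*(i) No station has a tractable relaxation with ratio $c\in[1,\gamma)$.*

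*(ii) No station with $\delta>0$ has an exact tractable relaxation.*

*(iii) For each $0\le c<\kappa$, there is a two-pump station for which no tractable relaxation has a plan-preserving conversion that guarantees $z-z'\le c\,(P^+-P^-)\sum_tC_tQ_t$.*

*Proof:* (i) Such a relaxation satisfies $z'(x)\le z(x)\le c\,z'(x)$. A sufficiently accurate estimate of $z'(x)$ would then distinguish the two cases of Proposition 4.

(ii) This follows from (i) and Proposition 3(ii).

(iii) Choose $c'$ with $c<c'<\kappa$, and take the station of Proposition 3(iii) for $c'$. It has $P^-=1$ and $P^+-P^-=\delta$. That construction allows $\delta$ to be arbitrarily small, so we may assume $c\delta<1$ and $(1-c\delta)^{-1}\le1+c'\delta$. The converted solution satisfies $z\ge\sum_tC_tQ_t$. The guarantee would thus imply $z-z'\le c\delta z$, that is, the ratio $(1-c\delta)^{-1}\le1+c'\delta<\gamma$. This contradicts (i). ■

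For a fixed plan, $(\mathcal R)$ and $(\mathcal R_\epsilon)$ are second-order cone programs, solvable in polynomial time up to the usual numerical tolerances. Parts (ii) and (iii) thus match Proposition 1, and part (i) matches Proposition 2.

## 6. Conclusion and Future Works

In the model of [1], conic constraints on pairs of pumps make every relaxed schedule physically realizable. They extend exactness from equal power slopes to all stations with $\delta=0$, and they reduce the constant in the gap bound from 1 to $\kappa\approx0.1272$. With additional continuous variables, the ratio approaches the convex envelope ratio $\gamma$ of the station. Unless P = NP, the condition $\delta=0$, the constant $\kappa$ and the ratio $\gamma$ are each the best possible for plan-preserving relaxations that are tractable once the plan is fixed.

The lower bounds are worst-case statements. They use long horizons, many tanks, and the fact that (6) applies even when a valve carries no flow. They do not exclude better guarantees for a fixed horizon, or from formulations that branch on additional integer variables. The approximation threshold for a bounded number of tanks remains open, as does the extension to variable-speed pumps. We have not run computational experiments, and the effect of the pair constraints on solution times remains to be measured.
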